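# A tight lower bound for cycle-based relaxations of the metric P₄ partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monnot and Toulouse proved that the Hassin and Rubinstein algorithm is a 3/2-approximation for the minimum metric $P_4$-partition problem. Their proof bounds the optimum by closing its paths into cycles. We show that 3/2 is the exact limit of this approach, even after considerable strengthening. Take all valid inequalities for partitions into 4-cycles and all weighted partition inequalities with a bounded number of classes. Add any linear or semidefinite extended formulation of subexponential size that does not depend on the weights. The integrality gap still tends to 3/2. For paths on any fixed number $k\ge3$ of vertices and linear formulations, it tends to $2-2/k$. The linear case rests on an extension to hypergraphs of the lower bound for the matching polytope, which we prove. The semidefinite case uses a recent preprint on that polytope. These bounds concern relaxations: they are not NP-hardness results, and they do not cover the rounded capacity inequalities.

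*Key words:* graph partitioning, $P_4$-packing, integrality gap, extended formulations, nonnegative rank.

## 1 Introduction

### 1.1 Definition and approximability of the metric $P_k$-partition problem

Fix $k\ge3$. An instance of MinMetricP$_k$P is a complete graph $(V,E)$ on $kn$ vertices, with a nonnegative weight function $w$ that satisfies the triangle inequality. A $P_k$-partition is a set of $n$ disjoint paths on $k$ vertices each. We seek one of minimum weight, and denote this weight by $\mathrm{opt}(w)$.

Goemans and Williamson [5] obtained the ratio $4(1-1/k)$. Their lower bound on the optimum comes from the *cut inequalities*: some edge must leave every vertex set whose size is not a multiple of $k$. For $k=4$, Monnot and Toulouse [8] showed that the algorithm of Hassin and Rubinstein [7] achieves 3/2, and that this algorithm does no better. The metric maximization version has been improved since [13]. For minimization, we know of no better ratio, nor of a lower bound of 3/2 that covers a broad class of methods.

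The analysis in [8] uses two facts about an optimal solution. Closing its paths gives a partition into 4-cycles, and this at most doubles the weight. We ask how much can be gained by using everything that is true of cycle partitions, together with additional constraints on the paths.

### 1.2 Relaxations and extended formulations

We use one variable $\lambda_P$ for each path $P$ on $k$ vertices. Let $\mathbf P$ be the convex hull of the $P_k$-partitions in these variables. Define two vectors of $\mathbb R^E$ by
$$x(\lambda)=\sum_P\lambda_P\,\mathbf 1_{P},\qquad c(\lambda)=\sum_P\lambda_P\,\mathbf 1_{\overline P},$$
where $\overline P$ is the cycle obtained by joining the ends of $P$.

A nonnegative weight function $a$ has *$t$ classes* if $V$ can be split into at most $t$ classes so that $a(u,v)$ depends only on the classes of $u$ and $v$, and vanishes inside each class. Let $\mathbf K_t$ be the set of $\lambda\ge0$ such that:

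- **(K1)** $c(\lambda)$ is a convex combination of partitions of $V$ into $k$-cycles;
- **(K2)** $a\cdot x(\lambda)\ge\mathrm{opt}(a)$ for every weight function $a$ with $t$ classes.

Clearly $\mathbf P\subseteq\mathbf K_t$. We call the constraints (K2) *weighted partition inequalities*. For $t=2$ they are the cut inequalities. Both families are granted for free, whatever the cost of separating them.

A *linear* (*resp., semidefinite*) *lift of size $r$* describes a set as an affine image of the intersection of an affine space with $\mathbb R_+^r$ (*resp.*, with the cone of $r\times r$ positive semidefinite matrices). A *formulation* of size $r$ is a set $Q\supseteq\mathbf P$ that has such a lift. It may depend on $n$ in any way, but not on $w$. We study
$$\mathrm{gap}_t(Q)=\sup_w\ \frac{\mathrm{opt}(w)}{\inf\{w\cdot x(\lambda):\lambda\in Q\cap\mathbf K_t\}},$$
where $w$ ranges over the metric instances with $\mathrm{opt}(w)>0$. The idea of not charging for a prescribed family of inequalities appears, for exact formulations, in the work of Avis and Tiwary [1].

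### 1.3 Organization of the paper

Our main result is Theorem 11. For fixed $k$ and $t$, linear formulations of size $2^{o(n)}$ have $\mathrm{gap}_t(Q)=2-2/k-o(1)$. For $k=4$ the same holds for semidefinite formulations, by way of a theorem from the preprint [9]. Hence no analysis that bounds the optimum by such a relaxation can improve the constant 3/2 of [8]. With linear formulations, no such analysis can extend this constant to any $k\ge5$ either.

Section 2 gives the upper bound, which is essentially the argument of [8]. Section 3 shows that small linear lifts cannot count modulo $q$. For $q=2$ this is due to Rothvoss [10] and, in the approximate form that we need, to Braun and Pokutta [3]. Section 4 contains the construction. Since an intersection of relaxations may be much stronger than each of them, the task there is to find a single cheap point that satisfies (K1), (K2) and the unknown constraints of $Q$. We end with a family of inequalities that escapes the theorem.

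## 2 From cycle partitions to MinMetricP$_k$P

Let $\mathrm{cyc}(w)$ be the minimum weight of a partition of $V$ into $k$-cycles.

**Lemma 1** *If $w$ is metric and $\lambda\ge0$ satisfies (K1), then $\mathrm{cyc}(w)\le2\,w\cdot x(\lambda)$ and $\mathrm{opt}(w)\le(2-2/k)\,w\cdot x(\lambda)$.*

**Proof.** The triangle inequality gives $w(\overline P)\le2w(P)$, so $\mathrm{cyc}(w)\le w\cdot c(\lambda)\le 2\,w\cdot x(\lambda)$. Deleting a heaviest edge from each cycle gives $\mathrm{opt}(w)\le(1-1/k)\,\mathrm{cyc}(w)$. ■

For $k=4$, the algorithm of [7] computes a minimum weight perfect matching $M$, and then a cheapest set $R$ of edges that links the edges of $M$ in pairs. The next lemma restates the analysis of [8] in terms of cycles (see also [13]).

**Lemma 2** *If $k=4$, $w$ is metric and $\lambda\ge0$ satisfies (K1), then $w(M)+w(R)\le\frac32\,w\cdot x(\lambda)$.*

**Proof.** Let $C$ be an optimal partition into 4-cycles. Choose a perfect matching $J\subseteq C$ for which the multigraph $J\cup M$ has the fewest cycles. The two edges of $J$ in a 4-cycle of $C$ lie on the same cycle of $J\cup M$, since otherwise exchanging them for the other two edges would merge two cycles. Thus every cycle of $J\cup M$ has length divisible by 4, and $J$ splits into two candidates for $R$.

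It follows that $2w(R)\le w(J)$. We also have $w(M)\le w(C\setminus J)$ and $2w(M)\le w(C)$. Hence $w(M)+w(R)\le\frac34w(C)$, and Lemma 1 applies. ■

## 3 Counting modulo $q$ by means of small lifts

### 3.1 Packings and their cut matrix

Fix $q\ge2$ and $0<\varepsilon<1$, and let $m\equiv1\pmod q$. A set $U\subseteq[m]$ is *admissible* if $|U|\equiv1\pmod q$. A *packing* is a family of disjoint $q$-subsets of $[m]$. A *fractional packing* is a vector $\xi\ge0$, indexed by the elements $u$ and the $q$-subsets $C$ of $[m]$, such that $\xi_u+\sum_{C\ni u}\xi_C=1$ for all $u$. We identify packings with the integral such vectors.

For $C=\{u_1<\dots<u_q\}$, let $d_U(C)$ be the number of consecutive pairs $u_h,u_{h+1}$ that $U$ separates. Put
$$\mathrm{cr}(U,\xi)=\sum_{u\in U}\xi_u+\sum_C d_U(C)\,\xi_C .$$
For an admissible $U$ and a packing $F$, divisibility gives $\mathrm{cr}(U,F)\ge1$. Let $S_m$ be the matrix with entries $\mathrm{cr}(U,F)-\varepsilon$. Its *nonnegative rank* is the least number of nonnegative rank-one matrices that sum to it.

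Such a pair $(U,F)$ is *compatible* if every member of $F$ is contained in $U$ or disjoint from $U$. Its *core* is then $H=U\setminus\bigcup F$, and $S_m(U,F)=|H|-\varepsilon$. A core is *small* if it has 1 or $q+1$ elements.

Our bound on the rank uses the random partitions of Rothvoss [10] and the information-theoretic approach of [3,11], with the conditioning of [2].

### 3.2 An inequality on a bounded ground set

Let $j\equiv1\pmod q$ with $j\ge2q+1$. Consider nonnegative arrays $X$ indexed by the compatible pairs on $[j]$. Call $X$ *multiplicative* if
$$X(U,F)\,X(U',F')=X(U,F')\,X(U',F)$$
whenever all four pairs are compatible. Write $X_H=X(H,\emptyset)$ and $\kappa=2q^2(q+1)^{q+1}$, and define
$$\Delta(X)=\sum_{(U,F)\text{ with a small core }H}|X(U,F)-X_H|,$$
$$\Phi(X)=\operatorname*{avg}_{|H|=q+1}X_H-(q+1)\operatorname*{avg}_{u\in[j]}X_{\{u\}}-\frac{\kappa}{j^2}X_{[j]}.$$

**Lemma 3** *If $X$ is multiplicative and $\Delta(X)=0$, then $\Phi(X)\le0$.*

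**Proof.** Let $|H|\in\{1,q+1\}$, and let $F$ partition $[j]\setminus H$ into $q$-sets. The identity $X(H,\emptyset)X([j],F)=X(H,F)X([j],\emptyset)$ reads $X_H^2=X_HX_{[j]}$. Hence $X_H\in\{0,X_{[j]}\}$.

Now let $H,H'$ have size $q+1$ with $H\cap H'=\{u\}$, and put $B=H\setminus\{u\}$. The identity $X(H,\emptyset)X(H',\{B\})=X(H,\{B\})X(H',\emptyset)$ reads
$$X_HX_{H'}=X_{\{u\}}X_{H'}.\tag{1}$$
Let $\mathcal G$ be the family of $(q+1)$-sets $H$ such that $X_H>0$ and $X_{\{u\}}=0$ for all $u\in H$. By (1), no two members of $\mathcal G$ meet in exactly one element.

Such families are small. Frankl [4] gave the sharp bound, but a crude one suffices here. For each $u\in\bigcup\mathcal G$, fix a member $H_u\ni u$. Every member that contains $u$ meets $H_u\setminus\{u\}$. Thus each $H\in\mathcal G$ has a map $f:H\to H$ with $f(u)\in H_u\setminus\{u\}$. There are two cases.

- Some $u,f(u),f(f(u))$ are distinct. At most $j\,q^2\,j^{q-2}$ sets $H$ are of this form.
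- The map $f$ is an involution without fixed points. Then $q\ge3$, and $H$ contains two disjoint pairs $\{u,f(u)\}$. At most $j^2q^2j^{q-3}$ sets are of this form.

Hence $|\mathcal G|\le2q^2j^{q-1}\le\frac{\kappa}{j^2}\binom j{q+1}$. A $(q+1)$-set $H$ satisfies $X_H=X_{[j]}$ if it belongs to $\mathcal G$, and $X_H\le\sum_{u\in H}X_{\{u\}}$ otherwise. Averaging over $H$ gives the result. ■

### 3.3 The rank bound

**Theorem 4** *For fixed $q$ and $\varepsilon$, the nonnegative rank of $S_m$ is $2^{\Omega(m)}$.*

**Proof.** Fix $j\ge\kappa/\varepsilon$ as above, and regard $S_j$ as an array on the compatible pairs. Then
$$\Phi(S_j)=q\varepsilon-\kappa(j-\varepsilon)/j^2\ge\varepsilon .$$
The multiplicative arrays with $\|X\|_1=1$ and $\Phi(X)\ge\varepsilon/(2\|S_j\|_1)$ form a compact set, on which $\Delta>0$ by Lemma 3. By homogeneity, there is a constant $\Gamma>0$ such that every multiplicative $X$ satisfies
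$$\Phi(X)\le\frac{\varepsilon\,\|X\|_1}{2\|S_j\|_1}+\Gamma\,\Delta(X).\tag{2}$$

Let $S_m(U,F)=\sum_{h=1}^r\alpha_h(U)\beta_h(F)$ with $\alpha_h,\beta_h\ge0$. Choose a random *frame* as follows. Embed $[j]$ uniformly in $[m]$, split the other elements uniformly into $q$-sets called *chunks*, and give each chunk an independent uniform *kind*, row or column.

Give also each chunk an independent fair bit. Extend a pair $(U,F)$ on $[j]$ to a pair $(\tilde U,\tilde F)$ on $[m]$ by two rules:

- add to $U$ the elements of the row chunks with bit 1;
- add to $F$ all chunks except the column chunks with bit 1.

This preserves compatibility and the core. For a fixed frame, let $X^h(U,F)$ be the mean of $\alpha_h(\tilde U)\beta_h(\tilde F)$ over the bits. The two factors depend on disjoint sets of bits, so $X^h$ is multiplicative. Moreover $\sum_hX^h=S_j$. Summing (2) shows that, for every frame,
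$$\sum_h\Delta(X^h)\ge\frac{\varepsilon}{2\Gamma}.\tag{3}$$

We now bound the mean of this sum over frames. Fix a compatible pair $(U,F)$ on $[j]$ with a small core $H$. Extend $F$ to a partition $F_0$ of $[j]\setminus H$ into $\nu$ sets of size $q$. Treat these as further chunks, with their own random kinds and bits, and apply the two rules to $(H,\emptyset)$. On $[j]$, zero bits produce $(H,F_0)$, whatever the kinds. One choice of kinds and bits produces $(U,F)$, and another produces $(H,\emptyset)$.

The resulting pair on $[m]$ always has core $H$. We may therefore draw an index $\mathbf h$ that equals $h$ with probability $\alpha_h\beta_h/(|H|-\varepsilon)$, evaluated at this pair. Let $D$ record the image of $H$, the unordered set of all $\mu=(m-|H|)/q$ chunks, and their kinds.

Condition on $D$. The bits $z$ are independent, so for disjoint sets of chunks $J_1,J_2,\dots$ the mutual information satisfies
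$$\sum_l \mathrm I(\mathbf h;z_{J_l})\le \mathrm I(\mathbf h;z)\le\ln r .$$
The set $J$ of chunks that come from $F_0$ is a uniform $\nu$-subset of all chunks, independent of $(z,\mathbf h)$. Hence the mean over $J$ of $\mathrm I(\mathbf h;z_J)$ is at most $\ln r/\lfloor\mu/\nu\rfloor$. By the inequalities of Pinsker and Jensen,
$$\mathbb E\,\big\|\mathrm{law}(\mathbf h\mid D,J,z_J)-\mathrm{law}(\mathbf h\mid D)\big\|_1\le\sqrt{2\ln r/\lfloor\mu/\nu\rfloor}.\tag{4}$$

If the kinds and bits on $F_0$ produce $(U',F')$, the first law in (4) is $\big(X^h(U',F')\big)_h/(|H|-\varepsilon)$. Each choice of these kinds and bits has the constant probability $4^{-\nu}$, independently of the frame. Compare it with the choice that has the same kinds and zero bits, and hence the same $D$. The triangle inequality gives
$$\mathbb E\sum_h|X^h(U',F')-X^h(H,F_0)|=O\big(\sqrt{\ln r/m}\big).$$
Apply this to $(U,F)$ and to $(H,\emptyset)$, and sum over the boundedly many pairs $(U,F)$. We obtain $\mathbb E\sum_h\Delta(X^h)=O(\sqrt{\ln r/m})$. By (3), $\ln r=\Omega(m)$. ■

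**Lemma 5** *There is $\gamma'=\gamma'(q,\varepsilon)>0$ such that the following holds for large $m$. Let $Q'$ be a set of fractional packings that contains all packings. Assume that $Q'$ has a lift of size at most $2^{\gamma'm}$, and that either the lift is linear or $q=2$. Then $\mathrm{cr}(U,\xi)<\varepsilon$ for some admissible $U$ and some $\xi\in Q'$.*

**Proof.** We use the factorization theorem [6,12] in the following form. If a set has a linear (*resp.*, semidefinite) lift of size $r$, then any finite matrix of values of nonnegative affine functions on this set has nonnegative (*resp.*, positive semidefinite) rank at most $r+1$. If the conclusion fails, $S_m$ is such a matrix for $Q'$. Theorem 4 then settles the linear case.

For the semidefinite case we use the main theorem of [9]. It states that, for fixed $0<\rho<1$, the matrix $|M\cap\delta(U)|-1+\rho$ has real positive semidefinite rank $2^{\Omega(m)}$. Here $U$ ranges over the odd vertex sets of $K_{m+1}$, $\delta(U)$ is the edge cut of $U$, and $M$ ranges over the perfect matchings.

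Every odd cut has a shore $U\subseteq[m]$. Deleting the edge of $M$ at vertex $m+1$ gives a packing $F$ with $\mathrm{cr}(U,F)=|M\cap\delta(U)|$. So for $q=2$ and $\rho=1-\varepsilon$, this matrix is a submatrix of $S_m$, up to repeated rows. ■

## 4 The lower bound for MinMetricP$_k$P

Our instances consist of $kN$ clusters at mutual distance 1, each of size 1 modulo $k$. Every solution pays at least $(k-1)N$, whereas (K1) and (K2) can be met at a cost of about $kN/2$. We use Lemma 5 to choose the clusters so that $Q$ does not detect their sizes modulo $k$.

### 4.1 Symmetric fractional solutions

Suppose that $V$ is split into *bags* of at least $k$ vertices each. A *type* is a sequence $\tau$ of $k$ bags. Let $\lambda^\tau$ be the uniform probability vector on the paths $v_1\dots v_k$ with $v_h\in\tau_h$ for all $h$.

A *plan* is a formal nonnegative combination $y=\sum y_\tau\tau$ of nonconstant types. Its *load* on a bag $B$ is $\ell_B(y)=\sum_\tau y_\tau|\{h:\tau_h=B\}|$. We complete a plan with paths inside the bags:
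$$\Lambda(y)=\sum_\tau y_\tau\lambda^\tau+\sum_B\frac{|B|-\ell_B(y)}{k}\,\lambda^{(B,\dots,B)}.$$
The map $\Lambda$ is affine, and $\Lambda(y)$ covers each vertex with total weight 1.

A *skeleton* is an integral plan with $\ell_B(y)\equiv|B|\pmod k$ for every $B$. Both the loads and the sizes sum to a multiple of $k$, so it suffices to check this for all bags but one.

**Lemma 6** *Let $y$ be a convex combination of skeletons, each with load at most $|B|/2$ on every bag $B$. Let $z$ be a plan with $k(\ell_B(z)+k)\le|B|/2$ for every $B$. Then $\Lambda(y+z)\in\mathbf P$.*

**Proof.** A skeleton $y'$ whose loads do not exceed the bag sizes is realized by a $P_k$-partition. Permuting each bag at random shows that $\Lambda(y')\in\mathbf P$.

As $\mathbf P$ is closed, we may approximate $z$ from below and assume that $dz$ is integral for some integer $d\ge1$. Place the types of $dz$, with multiplicity and one at a time, into $kd$ boxes. A box is *full for $B$* if its load on $B$ exceeds $\ell_B(z)$. Fewer than $d$ boxes can be full for a given bag. So each type can be placed in a box that is full for none of its bags.

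The resulting plans $z_1,\dots,z_{kd}$ have loads at most $\ell_B(z)+k$, and $z$ is the average of the plans $kz_b$. Adding $kz_b$ to one of the given skeletons yields a skeleton with loads at most $|B|$. ■

### 4.2 Description of the instances

Fix $t\ge1$ and $0<\varepsilon<1$, and put $N=\lceil2t^3/\varepsilon\rceil$. Let $I=\mathbb Z_k\times[N]$. The first coordinate of an index is its *layer*. Let $G$ be the graph on $I$ that joins all indices in cyclically consecutive layers. It is $2N$-regular and has $kN^2$ edges. Fix an index $o$ in layer 1. We treat two cases together.

- *Linear case:* $q=k$, $g=1$ and $I'=I\setminus\{o\}$.
- *Semidefinite case:* $k=4$, $q=g=2$, and $I'$ is the union of the even layers.

In both cases $gq=k$ and $o\notin I'$.

Let $L$ be a multiple of $k$, sufficiently large in terms of $k,t,\varepsilon$. Let $m$ be the largest integer with $m\equiv1\pmod q$ and $4NLm\le n$, so that $m=\Theta(n)$. The bags are a *port* $Z_i$ for each $i\in I$, and a *cell* $B_{i,u}$ for each $i\in I'$ and $u\in[m]$. Their sizes are
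$$|B_{i,u}|=L+g,\qquad |Z_i|=\begin{cases}Lm+k+1-g&\text{if }i\in I',\\ Lm+1&\text{if }i\notin I'\cup\{o\}.\end{cases}$$
The port $Z_o$ takes all remaining vertices, of which there are at least $Lm$.

An admissible set $U$ defines one *cluster* for each $i\in I$. The port $Z_i$ belongs to cluster $i$. The cell $B_{i,u}$ belongs to cluster $i$ if $u\in U$, and to cluster $o$ otherwise. The metric $w_U$ is 0 inside clusters and 1 between them. Put $\mathrm{cost}(y)=w_U\cdot x(\Lambda(y))$, which is linear in $y$.

Let $\tau(B,b,B')$ be the type made of $b$ copies of $B$ followed by $k-b$ copies of $B'$. For a $q$-set $C$, let $\tau_{i,C}$ list the cells $B_{i,u}$, $u\in C$, in increasing order of $u$, each repeated $g$ times. We need four plans.

- $s=\frac1{2N}\sum_{ii'\in G}\tau(Z_i,1,Z_{i'})$. Each edge is taken once, with $i$ in an odd layer if $g=2$.
- $p(\xi)=\sum_{i\in I'}\big(\sum_u\xi_u\,\tau(B_{i,u},g,Z_o)+\sum_C\xi_C\,\tau_{i,C}\big)$, for a fractional packing $\xi$.
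- $e_U=\sum\tau(B,g,Z)$, where $B$ ranges over the cells and $Z$ is the port of the cluster of $B$.
- $\sigma$ is the average of all *transversal plans*. To form one, split $I$ into $N$ sets that each meet every layer once, and choose a starting layer. Each set contributes the type that lists its ports in cyclic order from that layer.

**Property 7** *For every admissible $U$:*

(i) $\mathrm{opt}(w_U)\ge(k-1)N$.

(ii) *$\sigma+e_U$ is an average of skeletons.*

(iii) *For a packing $F$, the plan $p(F)$ is a skeleton if $g=1$, and $s+p(F)$ is an average of skeletons if $g=2$.*

(iv) *The costs of $s$, $\sigma$, $e_U$ and $p(\xi)$ are respectively $kN/2$, $(k-1)N$, $0$ and $|I'|\,\mathrm{cr}(U,\xi)$.*

**Proof.** All congruences are modulo $k$. Note that $g|U|\equiv g$.

• For (i): Every cluster other than $o$ has size $\equiv1$. As there are $kN$ clusters, so does cluster $o$. Contract the clusters in a $P_k$-partition. Each connected component contains a multiple of $k$ clusters, so there are at most $N$ components. Hence at least $kN-N$ edges have weight 1.

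• For (ii): A transversal plan plus $e_U$ has load $g$ on each cell. Its load on $Z_i$ is $1+(k-g)|U|\equiv1-g$ for $i\in I'$, and 1 for $i\notin I'\cup\{o\}$.

• For (iii): The plan $p(F)$ has load $g$ on each cell and no load on the ports other than $Z_o$. This settles $g=1$. If $g=2$, then $G$ is complete bipartite, and $s$ is the average over its perfect matchings of the plans $\sum\tau(Z_i,1,Z_{i'})$. These have load 1 on the ports of odd layers and 3 on those of even layers, as required.

• For (iv): Count the edges between clusters in each type. ■

Every plan used below combines $s$, $\sigma$, $e_U$ and $p(\xi)$ with coefficients bounded in terms of $t$ and $\varepsilon$. Its loads, and those of the skeletons above, are $O(1)$ on cells and $O(m)$ on ports, with constants independent of $L$. Thus they are $O(|B|/L)$ on every bag $B$. We take $L$ so large that these loads are at most $|B|/16$ and satisfy the conditions of Lemma 6.

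### 4.3 A cheap point of the formulation

**Lemma 8** *There is $\gamma=\gamma(k,t,\varepsilon)>0$ such that the following holds for large $n$. Let $Q$ be a formulation of size at most $2^{\gamma n}$, linear or semidefinite according to the case. Then there are an admissible $U$ and a fractional packing $\xi$ for which the plan*
$$y=s+(1-\varepsilon)\,p(\xi)+\varepsilon\,\sigma+2t\,e_U\tag{5}$$
*satisfies $\Lambda(y)\in Q$ and $\mathrm{cost}(y)\le(1+4\varepsilon)\,kN/2$.*

**Proof.** Let $Q'$ be the set of fractional packings $\xi$ with $\Lambda(s+p(\xi))\in Q$. It does not depend on $U$. By Property 7(iii) and Lemma 6, it contains all packings. A lift of $Q'$ is obtained from that of $Q$ by adding $m+\binom mq$ nonnegative variables and some equations. Since $m=\Theta(n)$, Lemma 5 applies when $\gamma$ is small enough. It gives $U$ and $\xi\in Q'$ with $\mathrm{cr}(U,\xi)<\varepsilon$.

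Put $y_0=s+p(\xi)$ and $y_1=s+\sigma+(2t/\varepsilon)e_U$. We have $\Lambda(y_0)\in Q$. Since $y_1$ is $\sigma+e_U$ plus a plan, Property 7(ii) and Lemma 6 give $\Lambda(y_1)\in\mathbf P\subseteq Q$. Now $y=(1-\varepsilon)y_0+\varepsilon y_1$, and $Q$ is convex. By Property 7(iv), the cost of $y$ is at most $kN/2+2\varepsilon kN$. ■

From now on $y$ is the plan (5), $\lambda=\Lambda(y)$ and $x=x(\lambda)$. The load bounds give $\lambda\ge0$.

### 4.4 The cycle and partition constraints

**Lemma 9** *The point $\lambda$ satisfies (K1).*

**Proof.** Let $y'=y-s+\sigma$. This is $\sigma+e_U$ plus a plan, so $\Lambda(y')\in\mathbf P$. It suffices to show that $c(\Lambda(y))=c(\Lambda(y'))$.

Both vectors are invariant under permutations inside bags, and both have degree 2 at every vertex. Each is therefore determined by its totals between distinct bags. So we only need to compare the contributions of $s$ and $\sigma$ to these totals.

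Closing a path of type $\tau(Z_i,1,Z_{i'})$ gives two edges between $Z_i$ and $Z_{i'}$. Hence $s$ contributes $1/N$ for each edge of $G$. The plan $\sigma$ spreads $kN$ cycle edges evenly over the $kN^2$ edges of $G$, and also contributes $1/N$. Neither contributes to any other pair of bags. ■

**Lemma 10** *The point $\lambda$ satisfies (K2).*

**Proof.** The vector $x$ is constant on the edges inside a bag, and on the edges between two given bags. We use three lower bounds on it.

(a) Each vertex has $x$-weight at least $\frac{2(k-1)}k\cdot\frac{15}{16}\ge\frac54$ towards its own bag, from the constant types.

(b) Each cell has total $x$-weight at least $2t$ towards the port of its cluster, from $e_U$.

(c) Two ports adjacent in $G$ are joined by total $x$-weight at least $\frac1{2N}+\varepsilon\frac{k-1}{kN}\ge\frac{1+\varepsilon}{2N}$, from $s$ and $\sigma$.

Let $a$ have $t$ classes. Put $\theta_0=4t$, $\theta_{h+1}=kt(\theta_h+1)$ and $\omega=t\theta_t$. For some $h\le t$, no class has its size in $(\theta_h,\theta_{h+1}]$. Let $W$ be the union of the classes of size at most $\theta_h$, and call the other classes *large*. Then $|W|\le\omega$, so a large class exists. Each large class has more than $\max\{4t,\,k(|W|+t)\}$ vertices. Note that $\omega$ depends only on $k$ and $t$, so we may take $L$ much larger than $\omega$.

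*An upper bound on $\mathrm{opt}(a)$.* For $v\in W$, let $a_v$ be the least weight of an edge from $v$ to $V\setminus W$. Let $T$ be a minimum spanning tree on the large classes. Cover each $v\in W$ by a path that continues with $k-1$ vertices of a nearest large class.

Then process $T$ from the leaves to the root. Suppose that the number of unused vertices in a nonroot class is $b$ modulo $k$, with $0<b<k$. Form a path from $b$ of them, followed by $k-b$ vertices of its parent. The large classes have enough vertices for these steps, and what remains can be covered inside classes. Thus
$$\mathrm{opt}(a)\le\sum_{v\in W}a_v+a(T).$$

By (a), each $v\in W$ has $x$-weight at least 1 towards $V\setminus W$. These edges pay for $\sum a_v$. It remains to show that the edges inside $V\setminus W$ pay for $a(T)$.

For $\rho\ge0$, merge any two large classes that are joined by weight at most $\rho$, and let $d_\rho$ be the number of resulting parts. Kruskal's algorithm gives $a(T)=\int_0^\infty(d_\rho-1)\,\mathrm d\rho$, and the edges between different parts have weight greater than $\rho$. So it suffices to prove the following claim.

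*Claim. If the large classes are grouped into $d$ nonempty parts, the $x$-weight between different parts is at least $d-1$.*

Suppose that this weight is less than $d-1$, and hence less than $t$. Label each bag with a part that has the most vertices in it. Call a vertex of $V\setminus W$ a *stray* if its part is not the label of its bag.

A stray in $B$ has at least $(|B|-\omega)/2$ vertices of other parts in $B$. By (a), it has $x$-weight at least $1/2$ towards them. Each edge is counted at most twice, so there are fewer than $4t$ strays. Consequently every part is the label of some bag.

Moreover, if two bags have different labels, a fraction at least $(1-(\omega+4t)/L)^2\ge1-\varepsilon/4$ of the weight between them joins different parts. By (b), each cell then has the same label as the port of its cluster. Hence all $d$ labels occur on ports.

Let $f$ be the number of edges of $G$ whose ports have different labels. By (c), and since $(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2$,
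$$f<\frac{2N(d-1)}{1+\varepsilon/2}\le2N(d-1)(1-\varepsilon/3)<2Nt.\tag{6}$$
In each layer, choose a label that occurs at least $N/t$ times. Consecutive layers have the same chosen label, since otherwise $f\ge N^2/t^2\ge2Nt$. Call this common label the *main* one.

A port with another label has at least $2N/t$ neighbours with the main label. By (6), there are fewer than $t^2$ such ports. Each of them therefore has at least $2N-t^2\ge2N(1-\varepsilon/3)$ neighbours with the main label. There are at least $d-1$ such ports, which contradicts (6). ■

### 4.5 The integrality gap

**Theorem 11** *Let $k\ge3$, $t\ge1$ and $\eta>0$. There is $\gamma>0$ such that, for all large $n$, every linear formulation $Q$ of size at most $2^{\gamma n}$ satisfies*
$$2-\frac2k-\eta\ \le\ \mathrm{gap}_t(Q)\ \le\ 2-\frac2k .$$
*For $k=4$, the same holds for every semidefinite formulation of size at most $2^{\gamma n}$, and the Hassin and Rubinstein algorithm returns a solution within $3/2$ of the value of the relaxation. The lower bound already holds for metrics with weights 0 and 1.*

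**Proof.** The upper bounds are Lemmas 1 and 2. By Lemmas 8, 9 and 10, there are $U$ and $\lambda\in Q\cap\mathbf K_t$ with $w_U\cdot x(\lambda)\le(1+4\varepsilon)kN/2$. Property 7(i) then gives
$$\mathrm{gap}_t(Q)\ge\frac{(k-1)N}{(1+4\varepsilon)kN/2}=\frac{2-2/k}{1+4\varepsilon}.$$
Take $\varepsilon=\min\{\eta/8,1/2\}$. ■

Zero weights are not essential: one may replace $w_U$ by $bw_U+1$ for a large integer $b$.

For $k=4$, the theorem also survives the requirement that the end edges of the paths form a point of the perfect matching polytope. Indeed, $s$ and $\sigma$ both place end-edge weight $1/(2N)$ on each edge of $G$. So the proof of Lemma 9 applies to the end edges as well, with degree 1 in place of degree 2.

The theorem does not exclude a better polynomial-time algorithm, and the instances suggest where to look for one. The rounded capacity inequalities of vehicle routing state that a solution has at most $|S|-\lceil|S|/k\rceil$ edges inside a set $S$. Summed over the clusters, they give the correct bound $(k-1)N$ on every $w_U$. Thus (K1), (K2) and a formulation as in Theorem 11 cannot together simulate this exponential family. Whether it leads to a ratio below 3/2 for MinMetricP$_4$P is left open.
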